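# An Online Carathéodory Theorem: Fixed Memory Delays Exact Convex Representation by Only a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex dictionary learning explains each atom as a convex combination of data samples, and its online form must do so from a fixed number of stored samples. We show that on an i.i.d. stream this restriction costs only a polynomial factor in the amount of data, for every distribution.

Suppose a given point of $\mathbb R^m$ lies in the convex hull of $n$ samples with probability at least $1/2$. Then a swap rule that never holds more than $m+1$ samples represents the point exactly after $O(nm^4\log m)$ samples in expectation. The number $m+1$ is optimal. The rule uses a subspace and a matrix that depend on the distribution. Given a lower bound on the Tukey depth of the point, these can be learned with polynomial further delay and scratch space for $\mathrm{poly}(m)$ samples.

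We also give a one-pass algorithm for LP-type problems of combinatorial and VC dimension at most $d$. It stores $O(d^5\log^2 d)$ samples, regardless of the stream length $T$, and has expected violation probability $O(d^3\log d/T)$. For labelled clusters and a fixed smooth, strictly convex surrogate, it follows that a fixed-memory dictionary matches, with high probability, a batch dictionary trained on polynomially less data.

## 1 Introduction

Convex matrix factorization makes a dictionary interpretable by writing its atoms as weighted averages of observations (Ding, Li & Jordan, 2010). Online factorization scales to long streams by discarding the observations (Mairal et al., 2010). Agarwal, Peng & Milenkovic (2019a) reconciled the two by keeping a fixed number of representative samples per cluster and swapping in new ones.

Their analysis requires a lower bound on the data density and waits for a sample to land near the desired atom. The resulting sample bounds are exponential in the dimension $m$. A later version states the rate $t^{-2/(m+2)}$ (Agarwal, Peng & Milenkovic, 2019b). This leaves open how much is really lost by not keeping the whole dataset.

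With unlimited memory the picture is clear. A point of Tukey depth $\alpha$ enters the convex hull of the data after between $1/(2\alpha)$ and $(3m+1)/\alpha$ samples, in the median (Hayakawa, Lyons & Oberhauser, 2023). Carathéodory's theorem then selects $m+1$ samples that represent it, but only in hindsight. Blind selection is too slow: under a density, $m+1$ random samples contain a given point with probability at most $2^{-m}$ (Wagner & Welzl, 2001).

Several lines of work come close to the online question.

- Streaming Carathéodory reduction preserves averages whose weights are known on arrival (Jubran, Maalouf & Feldman, 2019). Streaming hulls (Blum et al., 2018) and limited-retention estimators (Immorlica et al., 2024) are approximate, and their memory depends on the accuracy.
- Nearest-point and rescaling methods have bounds that involve a condition number or bit length (Bárány & Onn, 1997; Dadush, Végh & Zambelli, 2020). Wolfe's exact method can take exponentially many steps (De Loera, Haddock & Rademacher, 2020).
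- Space-bounded learners store a fixed number of examples (Floyd, 1989), but the general construction has the dimension in the exponent of its sample size (Ameur et al., 1996). Streaming versions of Clarkson's algorithm use memory that grows with the number of constraints (Chan & Chen, 2007; Assadi, Karpov & Zhang, 2019).

We prove the following results for i.i.d. streams. To our knowledge, they give the first bounds that combine fixed memory, polynomial dependence on the dimension, and arbitrary distributions.

1. **Carathéodory's number suffices online** (Theorem 4). In a suitable distribution-dependent metric, a filtered swap rule holding $m+1$ samples represents a given point of depth $\alpha>0$ exactly. It needs $O(m^5\log m/\alpha)$ samples in expectation.
2. **The metric can be learned when $\alpha$ is given.** With only $O(m^2)$ numbers of total memory, this costs a polynomial factor times the logarithm of an angular condition number (Theorem 5). With scratch space for $\mathrm{poly}(m)$ samples, no condition number appears (Theorem 10).
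3. **Fixed memory suffices for optimization** (Theorem 9). LP-type problems of combinatorial and VC dimension at most $d$ can be solved to expected violation probability $\mathrm{poly}(d)/T$ with $\mathrm{poly}(d)$ stored samples.

For example, the centroid of a uniformly sampled convex body has depth at least $1/e$ (Grünbaum, 1960). Hence $m+1$ stored samples represent it exactly after polynomially many arrivals. Points near the boundary can have exponentially small depth, but then the full dataset is equally slow to contain them.

The proofs borrow several ideas. The weight update is that of Lawson & Hanson (1974), and the argument that heavy samples are never discarded follows the variable-fixing idea of Tardos (1986). The metric is a one-sided analogue of the position of Tyler (1987) and Forster (2002), with a dense subspace chosen as in Diakonikolas, Kane & Tzamos (2021). Its online update follows rescaling methods (Hoberg & Rothvoss, 2017; Dadush, Végh & Zambelli, 2020). Theorem 9 adapts the recursions of Seidel (1991) and Clarkson (1995) to data that cannot be reread.

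Sections 2 and 3 describe the problems and algorithms, Section 4 analyzes them, and Section 5 returns to dictionaries.

## 2 Notation and Problem Formulation

We take $m\ge2$, write $\|\cdot\|$ for the Euclidean norm and $\mathrm{cvx}$ for the convex hull, and use natural logarithms. In Sections 2–4, all implied constants are absolute. Samples $X_1,X_2,\dots$ are independent with law $\mu$. We make the usual measurability assumptions on classes of sets.

**Exact representation.** Let $\mu$ be a distribution on $\mathbb R^m$ and $p$ a given point. An algorithm *holds* a sample from its arrival until it discards it, and a discarded sample cannot be recalled. The algorithm *captures* $p$ when $p$ is in the convex hull of the held samples. Define

$$\mathrm{depth}(p)=\inf_{\|u\|=1}\mu\{x:\langle u,x-p\rangle\ge0\},$$

and let $n(p)$ be the least $n$ with $\mathbb P(p\in\mathrm{cvx}\{X_1,\dots,X_n\})\ge1/2$. Hayakawa, Lyons & Oberhauser (2023) proved that, for every $\mu$ and every $p$ of positive depth,

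$$\tfrac12\le \mathrm{depth}(p)\,n(p)\le 3m+1. \tag{1}$$

No algorithm captures $p$ with probability $1/2$ from fewer than $n(p)$ samples. If $\mu$ has a density, then almost surely no $m$ samples capture $p$. Thus $n(p)$ arrivals and $m+1$ held samples are the benchmarks. We translate the data so that $p=0$.

**Optimization.** Let $\mu$ be a distribution on a set $\Omega$, and let $\phi$ be a real function on the finite subsets of $\Omega$. The *violators* of a finite set $S$ are

$$V(S)=\{x\in\Omega:\phi(S\cup\{x\})>\phi(S)\}.$$

Following Sharir & Welzl (1992), with an added VC condition, we call $\phi$ an *LP-type problem of dimension at most $d$* if:

- (L1) $S\subseteq S'$ implies $\phi(S)\le\phi(S')$.
- (L2) $S'\cap V(S)=\emptyset$ implies $\phi(S\cup S')=\phi(S)$.
- (L3) Every finite $S$ has a *basis*: a subset $B$ with $|B|\le d$ and $\phi(B)=\phi(S)$.
- (L4) The class of sets $V(S)$ has VC dimension at most $d$.

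A basis of $S$ has no violators in $S$. Moreover, (L1) and (L2) give

$$\phi(S')>\phi(S)\ \Longrightarrow\ S'\cap V(S)\ne\emptyset. \tag{2}$$

The goal is to find a small set $B$ of samples with small violation probability $\mu(V(B))$.

**Dictionaries.** Here a sample is a pair $(i,x)$ with cluster label $i\in\{1,\dots,k\}$ and $x\in\mathbb R^m$. Fix nonempty finite initial sets $P_i\subset\mathbb R^m$ and a differentiable, strictly convex function $f$ on $\mathbb R^{m\times k}$. Let $S_i$ be the set of points of $S$ with label $i$. Let $\mathbf D(S)$ minimize $f$ subject to $\mathbf D[i]\in\mathrm{cvx}(P_i\cup S_i)$ for each column $i$, and put $\phi(S)=-f(\mathbf D(S))$.

Property (L1) is immediate. First-order optimality gives (L2) and

$$V(S)=\{(i,x):\langle\nabla_i f(\mathbf D(S)),\,x-\mathbf D(S)[i]\rangle<0\}. \tag{3}$$

Carathéodory's theorem and the VC dimension of halfspaces give (L3) and (L4) with $d=k(m+1)$.

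## 3 Online Convex Representation

Our first algorithm takes a subspace $\mathcal W$ and an invertible linear map $\mathbf A$ of $\mathcal W$. For nonzero $x\in\mathcal W$, write

$$\hat x=\mathbf Ax/\|\mathbf Ax\|,\qquad\text{and set}\qquad\gamma=\frac1{4m}.$$

The algorithm tries to cancel one anchor sample by a positive combination of others. It rejects a helpful sample unless the sample has correlation at least $\gamma$ with the direction still needed.

**Algorithm 1: Filtered Swap$(\mathcal W,\mathbf A)$**

1. If at any time a sample equals $0$, hold it and stop.
2. Hold the first sample $x_0\in\mathcal W$ as the anchor. Set $S=\emptyset$ and $r=\hat x_0$.
3. While $r\neq0$, repeat Steps 4–7.
4. Set $u=-r/\|r\|$ and read a sample $x$. Unless $x\in\mathcal W$ and $c=\langle u,\hat x\rangle\ge\gamma$, discard $x$ and skip Steps 5–7.
5. Accept $x$: add it to $S$ with weight $w_x=c\|r\|$.
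6. Move $w$ along a segment to the minimizer of $\|\hat x_0+\sum_{y\in S}w_y\hat y\|$ over $\mathbb R^S$. If a weight reaches zero, stop there, discard that sample, and repeat this step.
7. Set $r=\hat x_0+\sum_{y\in S}w_y\hat y$.

If $r=0$, applying $\mathbf A^{-1}$ gives a positive linear dependence among the held samples, so $0$ is captured.

The second algorithm learns $\mathbf A$ by stretching the directions in which the first one waits. Its state consists of $O(m^2)$ numbers, including the held samples.

**Algorithm 2: Self-Tuning Swap$(L)$**

1. Set $\mathbf A=\mathbf I$.
2. Make an *attempt*: run Algorithm 1 with $(\mathbb R^m,\mathbf A)$ for at most $L$ executions of Step 4. Stop if it captures $0$.
3. Otherwise let $u_1,\dots,u_L$ be the directions used, accumulated in $\mathbf U=\frac1L\sum_tu_tu_t^T$. Replace $\mathbf A$ by $(\mathbf I+\mathbf U)^{1/2}\mathbf A$, discard all samples, and return to Step 2.

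The remaining algorithms solve LP-type problems. A *task* $(\mathcal E,\mathcal Y)$ consists of a finite set $\mathcal E$ and a region $\mathcal Y\subseteq\Omega$. A *solution* is a set $B\subseteq\mathcal E\cup\mathcal Y$ with $|B|\le d$ and $V(B)\cap\mathcal E=\emptyset$. Its *error* is $\mu(V(B)\cap\mathcal Y)$.

Every region used below is a Boolean combination of violator sets of stored solutions, so membership can be tested. A *budget* is a positive real bound on the number of samples read. The routine $\mathrm{Net}(\mathcal U,n)$ reads $\lfloor n\rfloor$ samples and keeps the first $s$ that lie in $\mathcal U$, or all of them if there are fewer. The integer $s$ is fixed in Lemma 6.

**Algorithm 3: $\mathrm{Solve}_j(\mathcal E,\mathcal Y,T)$**

1. Let $B$ be a basis of $\mathcal E$. If $j=0$, return $B$.
2. Let $H=\max\{0,\lceil\log_2T\rceil\}$. For $h=H,H-1,\dots,1$, perform Steps 3–5 with $n=T2^{-h}/(s+1)$.
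3. Set $B_0=B$ and $(y_1,\dots,y_l)=\mathrm{Net}(V(B_0)\cap\mathcal Y,n)$.
4. For $i=1,\dots,l$, put $\mathcal E_i=\mathcal E\cup B_{i-1}\cup\{y_1,\dots,y_i\}$ and $\mathcal Y_i=\mathcal Y\setminus\bigcup_{i'<i}V(B_{i'})$. If $y_i\in V(B_{i-1})$, set $B_i=\mathrm{Solve}_{j-1}(\mathcal E_i,\mathcal Y_i,n)$. Otherwise set $B_i=B_{i-1}$.
5. Set $B=B_l$ and discard everything else collected in this stage.
6. Return $B$.

Algorithm 3 has fixed memory and error of order $1/T$, but with a constant $d^{O(d)}$. The last algorithm roughly halves the constant of any solver.

**Algorithm 4: Amplify a solver $\mathsf S$ on $(\mathcal E,\mathcal Y,T)$**

1. Set $n=T/(2d)$, $\mathcal E_1=\mathcal E$ and $\mathcal Y_1=\mathcal Y$. For $i=1,\dots,d$, perform Steps 2–3.
2. Compute $B_i=\mathsf S(\mathcal E_i,\mathcal Y_i,n)$, $\ \mathcal U_i=V(B_i)\cap\mathcal Y_i$, and $R_i=\mathrm{Net}(\mathcal U_i,n)$.
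3. Set $\mathcal E_{i+1}=\mathcal E_i\cup B_i\cup R_i$ and $\mathcal Y_{i+1}=\mathcal Y_i\setminus\mathcal U_i$.
4. Return a basis of $\mathcal E_{d+1}$.

## 4 Convergence Analysis

Each theorem uses just one of the following assumptions.

**Assumptions**

**(A.1) Positive depth.** The origin has depth at least $\alpha>0$. The distribution may be unbounded, have atoms, or give mass to subspaces.

**(A.2) Angular depth.** For some $\alpha,\rho\in(0,1]$ and every unit vector $u$,
$$\mu\{x\ne0:\langle u,x\rangle\ge\rho\|x\|\}\ge\alpha.$$
This holds with $\rho=R_0/R_1$ if the data have norm at most $R_1$ and every point of norm at most $R_0$ has depth at least $\alpha$.

**(A.3) Bounded dimension.** The function $\phi$ satisfies (L1)–(L4), with $d\ge2$.

### 4.1 Main Results

Lemma 1 shows that Algorithm 1 terminates exactly after a bounded amount of progress, on any input. Proposition 2 and Lemma 3 provide a metric in which random samples make progress in every direction. Theorems 4 and 5 combine these facts. Section 4.2 then treats unknown distributions without a condition number.

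**Lemma 1.** *On any input sequence, Algorithm 1 holds at most $m+1$ samples, including the one being inspected. The sum of $c^2$ over all accepted samples is at most a number $\Gamma=O(m^2\log m)$ that depends only on $m$.*

*Proof.* We identify samples by their arrival times. Let $x_t$ be the $t$-th accepted sample and $c_t$ its correlation. Let $S_t$, $w^t$ and $r_t$ be the state after its update, with $S_0=\emptyset$ and $r_0=\hat x_0$. Absent samples have weight zero.

Step 6 ends at a least-squares solution, so $r_t\perp\hat y$ for every $y\in S_t$. Each accepted $\hat x$ is therefore at distance at least $\gamma$ from the span of $\{\hat y:y\in S\}$. In particular, these vectors stay linearly independent. While $r_t\neq0$ we have $|S_t|\le m-1$, which proves the storage claim.

Step 5 multiplies the squared residual by $1-c_t^2$, and Step 6 does not increase it. Hence

$$\|r_t\|^2\le(1-c_t^2)\|r_{t-1}\|^2,\qquad \sum_{t'\ge t}\|r_{t'}\|\le\frac{2\|r_t\|}{\gamma^2}. \tag{4}$$

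Let $\mathbf G$ have the columns $\hat y$ for $y\in S_{t-1}\cup\{x_t\}$, in order of arrival. Discarded samples never return, so each column is at distance at least $\gamma$ from the span of the earlier columns. The product of the singular values of $\mathbf G$ is thus at least $\gamma^m$. Each singular value is at most $\sqrt m$, so the smallest is at least $\sigma=(\gamma/\sqrt m)^m$.

Since $\mathbf G(w^t-w^{t-1})=r_t-r_{t-1}$, no weight changes by more than $2\|r_{t-1}\|/\sigma$ at update $t$. By (4),

$$\text{after update }t\text{, each weight changes in total by at most }\frac{4\|r_t\|}{\sigma\gamma^2}. \tag{5}$$

Put $\theta=\sigma\gamma^2/(10m)$, and suppose that $t<t'$ and $\|r_{t'}\|\le\theta\|r_t\|$. We claim that some sample accepted in $(t,t']$ is never discarded.

The unit vector $v=r_t/\|r_t\|$ is orthogonal to $\hat y$ for $y\in S_t$, and so $\langle v,\hat x_0\rangle=\|r_t\|$. Therefore

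$$\theta\|r_t\|\ge\langle v,r_{t'}\rangle\ge\|r_t\|-\sum_{y\in S_{t'}\setminus S_t}w^{t'}_y .$$

Some $y\in S_{t'}\setminus S_t$ thus has weight at least $\|r_t\|/(2m)$. By (5), its weight later changes by at most $0.4\|r_t\|/m$, so it never reaches zero. This proves the claim.

Cut the accepted samples into consecutive blocks, closing a block as soon as its sum of $c_t^2$ reaches $2\log(1/\theta)$. By (4) and the claim, each closed block contains a sample that is never discarded. There are thus at most $m$ closed blocks, and we may take

$$\Gamma=(m+1)\bigl(2\log(1/\theta)+1\bigr)=O(m^2\log m).\qquad\square$$

For a unit vector $u\in\mathcal W$, define the acceptance region and the expected progress by

$$\mathcal K(u)=\{x\in\mathcal W\setminus\{0\}:\langle u,\hat x\rangle\ge\gamma\},\qquad \pi(u)=\int_{\mathcal K(u)}\langle u,\hat x\rangle^2\,d\mu(x).$$

The direction in Step 4 is chosen before the sample is read. Lemma 1 therefore gives

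$$\mathbb E\sum_{\text{executions of Step 4}}\pi(u)\le\Gamma. \tag{6}$$

If $\pi(u)\ge\pi_0$ for all $u$, the expected wait for the anchor is at most $1/\pi_0$. In that case,

$$\text{Algorithm 1 captures }0\text{ after at most }(\Gamma+1)/\pi_0\text{ samples in expectation.} \tag{7}$$

Forster's position spreads individual samples over all axes, but does not control their signs. To obtain progress in both directions along each axis, we normalize whole positive dependencies instead.

A *balanced family* $Z$ is a nonempty finite family of nonzero vectors with sum zero. For a random balanced family in a subspace $\mathcal W$ of dimension $q$, define

$$\Phi(\mathbf A)=\mathbb E\log\frac{\sum_{z\in Z}\|\mathbf Az\|}{\sum_{z\in Z}\|z\|}-\frac1q\log|\det\mathbf A|,\qquad M(u)=\max_{z\in Z}\langle u,\hat z\rangle .$$

The ratio lies between the extreme singular values of $\mathbf A$, so $\Phi$ is finite and continuous.

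**Proposition 2.** *For unit $u\in\mathcal W$ we have $0\le M(u)\le1$. If $\mathbf U=\sum_t\varepsilon_tu_tu_t^T$ with $\varepsilon_t\ge0$ and unit vectors $u_t\in\mathcal W$, then*

$$\Phi\bigl((\mathbf I+\mathbf U)^{1/2}\mathbf A\bigr)-\Phi(\mathbf A)\le\frac12\sum_t\varepsilon_t\,\mathbb E M(u_t)-\frac1{2q}\log\Bigl(1+\sum_t\varepsilon_t\Bigr).$$

*Proof.* Put $\nu_z=\|\mathbf Az\|/\sum_{z'}\|\mathbf Az'\|$ and $c_z=\langle u,\hat z\rangle$. Balance gives $\sum_z\nu_zc_z=0$, so $M(u)\in[0,1]$. As in the classical proof of John's theorem,

$$0\le\sum_z\nu_z(M(u)-c_z)(1+c_z)=M(u)-\sum_z\nu_zc_z^2 .$$

The first term of $\Phi$ therefore changes by

$$\mathbb E\log\sum_z\nu_z\sqrt{1+\hat z^T\mathbf U\hat z}\ \le\ \frac12\,\mathbb E\sum_z\nu_z\,\hat z^T\mathbf U\hat z\ \le\ \frac12\sum_t\varepsilon_t\,\mathbb EM(u_t).$$

For the second term, use $\det(\mathbf I+\mathbf U)\ge1+\mathrm{tr}\,\mathbf U$. $\square$

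**Lemma 3.** *For every random balanced family $Z$ in $\mathbb R^m$, there are a nonzero subspace $\mathcal W$ and an invertible map $\mathbf A$ of $\mathcal W$ such that*

$$\mathbb E\bigl[M(u)\,\mathbf 1\{M(u)\ge\gamma\}\bigr]\ge\frac3{4m}\qquad\text{for all unit }u\in\mathcal W. \tag{8}$$

*Here $M(u)$ is set to zero when $Z\not\subseteq\mathcal W$.*

*Proof.* By Fatou's lemma, $\mathbb P(Z\subseteq\mathcal W)$ is upper semicontinuous on each Grassmannian. The ratio $\mathbb P(Z\subseteq\mathcal W)/\dim\mathcal W$ therefore attains its maximum over nonzero subspaces. Choose a maximizer of least dimension $q$. Comparison with $\mathbb R^m$ gives $\mathbb P(Z\subseteq\mathcal W)\ge q/m$.

Condition on $Z\subseteq\mathcal W$, and define $\Phi$ under the conditional law. By the choice of $\mathcal W$, every proper nonzero subspace $\mathcal W'\subset\mathcal W$ satisfies

$$\mathbb P(Z\subseteq\mathcal W')<\dim\mathcal W'/q. \tag{9}$$

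We show that $\Phi$ has a minimizer. It is unchanged when $\mathbf A$ is scaled or multiplied on the left by an orthogonal map. By polar decomposition, it suffices to consider $\mathbf A=e^{\mathbf H}$ with $\mathbf H$ symmetric and of trace zero. The case $q=1$ is trivial.

Let $\mathbf H\neq0$ have eigenvalues $h_1\le\dots\le h_q$, with an orthonormal basis of eigenvectors. The function $\tau\mapsto\Phi(e^{\tau\mathbf H})$ vanishes at zero. It is convex, because each $\|e^{\tau\mathbf H}z\|$ is log-convex and sums preserve log-convexity. Let $J$ be the least index such that the first $J$ eigenvectors span a space containing $Z$. Dominated convergence and (9) give

$$\lim_{\tau\to\infty}\frac{\Phi(e^{\tau\mathbf H})}{\tau}=\mathbb E h_J=h_q-\sum_{j<q}(h_{j+1}-h_j)\,\mathbb P(J\le j)>h_q-\sum_{j<q}(h_{j+1}-h_j)\frac jq=0.$$

Along each ray, $\Phi$ thus becomes positive and, by convexity, stays positive. By continuity and compactness of the unit sphere, $\Phi(e^{\mathbf H})>0$ outside a bounded set of $\mathbf H$. Hence a minimizer $\mathbf A$ exists.

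Apply Proposition 2 at this minimizer with $\mathbf U=\varepsilon uu^T$, and let $\varepsilon\downarrow0$. This gives $\mathbb E[M(u)\mid Z\subseteq\mathcal W]\ge1/q$. Removing the conditioning gives $\mathbb EM(u)\ge1/m$. Values below $\gamma$ contribute at most $1/(4m)$, which proves (8). $\square$

**Theorem 4 (Online Carathéodory theorem).** *Under (A.1), there is a pair $(\mathcal W,\mathbf A)$, depending on $\mu$, for which Algorithm 1 captures the origin after an expected number of samples at most*

$$8m^2(\Gamma+1)\,n(0)=O\bigl(n(0)\,m^4\log m\bigr)=O\bigl(m^5\log m/\alpha\bigr).$$

*It holds at most $m+1$ samples at any time and accepts $O(m^4\log m)$ samples in total.*

*Proof.* Write $n=n(0)$. If $\mu\{0\}\ge1/(4n)$, take $\mathcal W=\{0\}$. The algorithm then waits for a zero sample, which takes at most $4n$ arrivals in expectation.

Otherwise, let $\mathcal G$ be the event that $X_1,\dots,X_n$ are nonzero and contain $0$ in their convex hull. Then $\mathbb P(\mathcal G)\ge1/4$. On $\mathcal G$, take the convex weights $w$ of least norm with $\sum_jw_jX_j=0$. The nonzero terms $w_jX_j$ form a balanced family $Z$. Apply Lemma 3 to its law given $\mathcal G$.

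Every member of $Z$ is a positive multiple of a sample. Hence, on $\mathcal G$,

$$M(u)^2\,\mathbf 1\{M(u)\ge\gamma\}\le\sum_{j\le n:\,X_j\in\mathcal K(u)}\langle u,\hat X_j\rangle^2. \tag{10}$$

Taking expectations and using (8) and Jensen's inequality,

$$n\,\pi(u)\ge\frac14\Bigl(\frac3{4m}\Bigr)^2\ge\frac1{8m^2}.$$

The sample bound now follows from (7) and (1). Lemma 1 gives the storage bound and limits the number of acceptances to $\Gamma/\gamma^2$. $\square$

**Theorem 5.** *Under (A.2), there is a length $L=O(m^5\log^2m/\alpha)$, depending only on $m$ and $\alpha$, for which Algorithm 2 captures the origin after*

$$O\bigl(m^6\log^2m\cdot\log(2/\rho)/\alpha\bigr)$$

*samples in expectation. It holds at most $m+1$ samples at any time.*

*Proof.* Under the law of $X/\|X\|$, with $0/0=0$, each of the $2m$ points $\pm\rho e_j$ has depth at least $\alpha$. Take

$$n=\lceil(3m+1)/\alpha\rceil\,\lceil\log_2(4m)\rceil$$

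auxiliary samples, independent of the stream. By (1) and a union bound, the convex hull of their normalizations contains all $2m$ points on an event $\mathcal G$ of probability at least $1/2$.

On $\mathcal G$, the nonzero terms of these $2m$ convex combinations form a balanced family $Z$ with $\sum_z\|z\|\le2m$. The triangle, AM–GM and Hadamard inequalities give

$$\sum_z\|\mathbf Az\|\ge2\rho\sum_j\|\mathbf Ae_j\|\ge2m\rho\,|\det\mathbf A|^{1/m}.$$

Define $\Phi$ from the law of $Z$ given $\mathcal G$, with $\mathcal W=\mathbb R^m$. Then $\Phi(\mathbf I)=0$ and $\Phi\ge\log\rho$.

Inequality (10) holds here for every $\mathbf A$, and so

$$\mathbb E[M(u)\mid\mathcal G]\le\gamma+2n\,\pi(u)/\gamma.$$

Set $L=\lceil2n\Gamma/\gamma^2\rceil$. Consider one attempt, conditionally on the past, and leave $\mathbf A$ unchanged if it succeeds. By Proposition 2 and (6), the expected change of $\Phi$ is at most

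$$\frac12\Bigl(\gamma+\frac{2n\Gamma}{\gamma L}\Bigr)-\frac{\log2}{2m}\,\mathbb P(\text{failure})\ \le\ -\frac{\log2-\frac12}{2m}+\frac{\log2}{2m}\,\mathbb P(\text{success}).$$

Sum over the first $N$ attempts and let $N\to\infty$. At most one attempt succeeds, and $\Phi\ge\log\rho$. The expected number of attempts is therefore at most $11m\log(1/\rho)+4$. Each attempt reads at most $L+1$ samples. $\square$

### 4.2 Fixed Memory Without a Condition Number

Lemmas 6–8 assume (A.3). The number of recursive calls grows with the stream, while each stored net has fixed size. We therefore control expected errors instead of requiring every net to succeed.

**Lemma 6.** *There are $s=O(d^3\log d)$ and $1\le a=O(d\log d)$, with $\eta=a/s\le1/(4d^2)$, such that for every region $\mathcal U$ and budget $n$, the set $R=\mathrm{Net}(\mathcal U,n)$ satisfies*

$$\mathbb E\sup_{S:\,V(S)\cap R=\emptyset}\mu(V(S)\cap\mathcal U)\le\eta\,\mu(\mathcal U)+\frac an .$$

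*Proof.* We use the net theorem of Blumer et al. (1989). In a class of VC dimension at most $d$, the probability that $l$ independent points miss some set of measure greater than $\varepsilon$ is at most $2(2l+1)^d2^{-\varepsilon l/2}$. Integrating, the supremum of the measures of missed sets has expectation at most $C_0d\log(l+2)/(l+1)$, for an absolute constant $C_0\ge2$.

Put $a=C_0d\log(s+2)$, and take the least $s$ with $a/s\le1/(4d^2)$. We may assume $\mu(\mathcal U)>0$. The number of points kept is $l=\min\{s,N\}$, where $N\sim\mathrm{Bin}(\lfloor n\rfloor,\mu(\mathcal U))$. Given $l$, they are independent with law $\mu(\cdot\mid\mathcal U)$. The expectation in the lemma is thus at most

$$a\,\mu(\mathcal U)\,\mathbb E\frac1{l+1}\le a\,\mu(\mathcal U)\Bigl(\frac1s+\frac1{(\lfloor n\rfloor+1)\mu(\mathcal U)}\Bigr).\qquad\square$$

A task has *rank at most $j$* if there is a set $F\subseteq\mathcal E$ of size $d-j$ that is contained in every finite $S\subseteq\mathcal E\cup\mathcal Y$ with $\phi(S)\ge\phi(\mathcal E)$. Every task has rank at most $d$.

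**Lemma 7.** *On a task of rank at most $j$, $\mathrm{Solve}_j$ reads at most $T$ samples, stores $O((j+1)ds)$ additional samples, and returns a solution with expected error at most $K_j/T$. Here*

$$K_0=0,\qquad K_j=4(s+1)(a+sK_{j-1}).$$

*In particular, $\log K_d=O(d\log d)$.*

*Proof.* Let $j=0$, and suppose $x\in\mathcal Y$ violates the returned basis $B$. A basis of $B\cup\{x\}$ has value greater than $\phi(\mathcal E)$, so it contains $F$. Since $|F|=d$, it equals $F\subseteq\mathcal E$, contradicting (L1). The error is therefore zero.

Now let $j\ge1$ and consider one stage. Inductively, $B_{i-1}\subseteq\mathcal E\cup\mathcal Y$ has no violators in $\mathcal E\cup\{y_1,\dots,y_{i-1}\}$. Suppose a recursive call is made. Then $\phi(\mathcal E_i)>\phi(B_{i-1})$, and $y_i$ is the only violator of $B_{i-1}$ in $\mathcal E_i\cup\mathcal Y_i$. By (2), every finite $S\subseteq\mathcal E_i\cup\mathcal Y_i$ with $\phi(S)\ge\phi(\mathcal E_i)$ contains $y_i$.

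Such an $S$ also contains $F$, and $y_i\notin F$ because $F\subseteq\mathcal E$. The subtask thus has rank at most $j-1$. Its solution $B_i$ has no violators in $\mathcal E_i$, which continues the induction on $i$.

Classify each $x\in V(B_l)\cap\mathcal Y$ by the least $i$ with $x\in V(B_i)$. This gives

$$V(B_l)\cap\mathcal Y\subseteq\bigl(V(B_l)\cap V(B_0)\cap\mathcal Y\bigr)\cup\bigcup_{i=1}^l\bigl(V(B_i)\cap\mathcal Y_i\bigr).$$

Lemma 6 bounds the first set, since $V(B_l)$ misses the net. The $i$-th set in the union is empty if no call was made. Otherwise its expected measure is at most $K_{j-1}/n$.

Let $e_h$ be the expected error after stage $h$, let $e_{H+1}$ be the initial error, and put $T_h=T2^{-h}$. We have shown

$$T_he_h\le2\eta\,T_{h+1}e_{h+1}+(s+1)(a+sK_{j-1}).$$

Since $2\eta\le1/2$ and $T_{H+1}e_{H+1}\le1$, we obtain $T_1e_1\le K_j/2$, as required.

Stage $h$ reads at most $T_h$ samples. Only $B$ passes from one stage to the next, so each recursion level stores one net and $O(s)$ solutions. $\square$

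**Lemma 8.** *Suppose $\mathsf S$ solves every task, within every budget $T$, with expected error at most $K/T$. Then Algorithm 4 does so with expected error at most $(K/2+2d^2a)/T$. It stores $O(ds)$ more samples than $\mathsf S$.*

*Proof.* The budget and storage claims are immediate, and the returned basis $B$ is a solution. The regions $\mathcal U_1,\dots,\mathcal U_d,\mathcal Y_{d+1}$ partition $\mathcal Y$. We claim that $V(B)$ misses $\mathcal Y_{d+1}$.

Suppose $x\in V(B)\cap\mathcal Y_{d+1}$, and let $B'$ be a basis of $\mathcal E_{d+1}\cup\{x\}$. Then $\phi(B')>\phi(\mathcal E_{d+1})\ge\phi(B_i)$ for every $i$. Hence $x\in B'$, and by (2), $B'$ contains a violator of each $B_i$.

No violator of $B_i$ lies in $\mathcal E_i\cup B_i$. The point $x$ and all elements added after round $i$ lie in $\mathcal Y_{i+1}$, which misses $V(B_i)$. The violator therefore lies in $R_i\subseteq\mathcal U_i$. Thus $B'$ meets $d+1$ disjoint regions, contradicting (L3).

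The error is consequently $\sum_i\mu(V(B)\cap\mathcal U_i)$. The set $V(B)$ misses every $R_i$, and $\mathbb E\mu(\mathcal U_i)\le K/n$. By Lemma 6, the expected error is at most

$$\frac{d(\eta K+a)}{n}\le\frac{K/2+2d^2a}{T}.\qquad\square$$

**Theorem 9.** *Under (A.3), there is a one-pass algorithm with the following guarantee for every $\mu$ and $T$. It reads at most $T$ samples and returns a set $B$ of at most $d$ of them with*

$$\mathbb E\,\mu(V(B))=O(d^3\log d/T).$$

*It does not know $\mu$. Its state consists of $O(d^5\log^2d)$ samples and $\mathrm{poly}(d)$ counters of $O(\log(T+d))$ bits each.*

*Proof.* Start from $\mathrm{Solve}_d$ and apply Lemma 8 a total of $\lceil\log_2K_d\rceil=O(d\log d)$ times. This number does not depend on $T$. The error constant falls to at most $1+4d^2a$, and the storage is $O(d^2s\log d)$. Run the resulting solver on $(\emptyset,\Omega)$. $\square$

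The order $1/T$ is optimal even with unlimited memory. For uniform samples on $[0,1]$ and $\phi(S)=\max(S\cup\{0\})$, every selection has expected violation probability at least $1/(T+1)$.

We can now combine the two parts of the analysis.

**Theorem 10.** *Under (A.1), the following can be done knowing only $m$, the target and $\alpha$.*

1. *With $O(m^5\log^2m)$ stored samples, capture the origin within $O(m^3\log m/\alpha)$ arrivals, with probability at least $1/2$.*
2. *Run a pilot that reads $\mathrm{poly}(m)/\alpha$ samples, records $\mathrm{poly}(m)$ of them at a time, and outputs only a pair $(\mathcal W,\mathbf A)$. With probability at least $9/10$, this pair makes Algorithm 1 capture the origin after $\mathrm{poly}(m)/\alpha$ further samples in expectation.*

*Proof.* For Part 1, use the dictionary problem with $k=1$, $f(x)=\|x\|^2$, and the first sample as $P_1$. If the output $\mathbf D(B)$ is nonzero, then by (3) its violators include the halfspace $\{x:\langle\mathbf D(B),x\rangle\le0\}$. This halfspace has measure at least $\alpha$. Theorem 9 and Markov's inequality give Part 1.

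For Part 2, let $T$ be the length of one run of Part 1. On success, let $Q$ be a set of at most $m+1$ of its samples with $0\in\mathrm{cvx}\,Q$. On failure, let $Q=\emptyset$. Consider the events

$$\{Q\neq\emptyset\},\qquad\{0\in Q\},\qquad\{Q\cap\mathcal K(u)\ne\emptyset\}\ \text{ for all }(\mathcal W,\mathbf A,u).$$

Write $\mathcal W$ as the kernel of a matrix. Each event is then a Boolean formula in $\mathrm{poly}(m)$ polynomial inequalities of bounded degree, with $O(m^2)$ real parameters. A formula with $N_1$ parameters and $N_2\ge2$ such inequalities defines a class of VC dimension $O(N_1\log N_2)$ (Goldberg & Jerrum, 1995). By the VC uniform convergence theorem, $\mathrm{poly}(m)$ independent runs make all empirical frequencies accurate to $1/(50m)$, with probability at least $9/10$. Assume that this occurs.

If at least one fifth of the runs have $0\in Q$, then $\mu\{0\}\ge1/(10T)$, and the pilot outputs $\mathcal W=\{0\}$.

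Otherwise, at least one quarter of the runs succeed with $0\notin Q$, and each of these yields a balanced family. The pilot outputs the pair that Lemma 3 assigns to the uniform law on these families. By (8) and $M\le1$, every $\mathcal K(u)$ is met by at least a fraction $3/(16m)$ of the runs. Hence $\mathbb P(Q\cap\mathcal K(u)\ne\emptyset)\ge1/(8m)$ for a fresh run.

Since $Q$ is a subset of $T$ samples, $\mu(\mathcal K(u))\ge1/(8mT)$. Thus $\pi(u)\ge\gamma^2/(8mT)$, and (7) completes the proof. $\square$

## 5 Consequences for Dictionary Learning

We return to the dictionary problem of Section 2, with $d=k(m+1)$ and initial sets $P_i$ of at most $m+1$ earlier samples each. As in the analysis of Agarwal, Peng & Milenkovic (2019a), the cluster labels are taken to be correct.

**Corollary 11.** *Fix a differentiable, strictly convex $f$ and any distribution of labelled samples. From $T$ samples, storing $O(d^5\log^2d)$ at a time, one obtains a dictionary $\hat{\mathbf D}$ in which each atom is a convex combination of at most $m+1$ samples of its cluster. If $S$ is an independent batch of $n$ samples, then*

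$$\mathbb P\bigl(f(\hat{\mathbf D})>f(\mathbf D(S))\bigr)=O(n\,d^3\log d/T).$$

*Proof.* Take $\hat{\mathbf D}=\mathbf D(B)$ with $B$ from Theorem 9, and apply Carathéodory's theorem to each atom. By (2), the batch can do better only if it meets $V(B)$. This has probability at most $n\,\mathbb E\mu(V(B))$. $\square$

The same solver removes the density assumption from the convergence guarantee for the nonconvex loss. For $\lambda\ge0$ and $\kappa>0$, use the regularized loss

$$\ell(x,\mathbf D,\beta)=\tfrac12\|x-\mathbf D\beta\|^2+\lambda\|\beta\|_1+\kappa\|\beta\|^2+\kappa\|\mathbf D\|_F^2,$$

and put $g(\mathbf D)=\mathbb E\min_\beta\ell(X,\mathbf D,\beta)$. Let $\mathcal D$ be the product of the convex hulls of the cluster supports. Let $\mathbf D_0$ consist of one sample from each cluster.

In epoch $t$, form the quadratic surrogate $f_t$ by averaging $\ell(x,\cdot,\beta_x)$ over $2^t$ fresh samples, where $\beta_x$ is optimal for $\mathbf D_{t-1}$. As in Mairal et al. (2010), this requires only two running matrices. Then obtain $\mathbf D_t$ from Corollary 11, with $f=f_t$, $T=2^t$, and the current representatives as the sets $P_i$.

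**Corollary 12.** *If the data are bounded and each label has positive probability, then almost surely every limit point of $(\mathbf D_t)$ is stationary for $g$ on $\mathcal D$.*

*Proof.* On bounded sets, the optimal code is unique, bounded and continuous. By Danskin's theorem, $\min_\beta\ell$ is continuously differentiable in $\mathbf D$ with bounded gradient. The Hessians of the $f_t$ are also uniformly bounded.

Let $g_t$ be the empirical version of $g$ on the samples defining $f_t$. Then $f_t\ge g_t$, with equal values and gradients at $\mathbf D_{t-1}$. Hoeffding's inequality and a covering of $\mathcal D$ show that $\delta_t=\sup_{\mathcal D}|g_t-g|$ has expectation $O(\sqrt{t2^{-t}})$. Thus $\sum_t\delta_t<\infty$ almost surely.

The dictionary $\mathbf D_{t-1}$ is feasible in the problem defining $\mathbf D_t$. Strong convexity gives

$$\kappa\|\mathbf D_t-\mathbf D_{t-1}\|_F^2\le f_t(\mathbf D_{t-1})-f_t(\mathbf D_t)\le g(\mathbf D_{t-1})-g(\mathbf D_t)+2\delta_t .$$

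Hence $\mathbf D_t-\mathbf D_{t-1}\to0$. The difference $\nabla g_t(\mathbf D_{t-1})-\nabla g(\mathbf D_{t-1})$ has second moment $O(2^{-t})$, so it also tends to zero almost surely. It follows that $\nabla f_t(\mathbf D_t)-\nabla g(\mathbf D_t)\to0$. By Theorem 9, the violation probabilities have summable expectations, so they too tend to zero almost surely.

Suppose a limit point $\mathbf D$ is not stationary. Then $\langle\nabla_ig(\mathbf D),x-\mathbf D[i]\rangle<0$ for some $i$ and some $x$ in the support of cluster $i$. By (3), a fixed neighborhood of $(i,x)$ consists of violators along a subsequence. This neighborhood has positive probability, a contradiction. $\square$

**Limitations.** The exponents of $m$ and $d$ are not claimed to be sharp. Theorems 9 and 10 bound samples and memory, not running time. Corollary 11 concerns a fixed convex surrogate and does not give a global minimum of $g$. It remains open whether an algorithm that does not know $\mu$ can combine the $O(m^2)$ total memory of Theorem 5 with a condition-free bound like that of Theorem 10.
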